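# Minimax Rates for Crowdsourcing with Many Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonald and Combes showed that, with binary labels, the reliability of workers can be estimated from $t$ tasks at the optimal rate $t^{-1/2}$, in one pass and without EM. They asked what happens with more labels. We prove lower bounds showing that this rate is lost when the number $K$ of labels is large, even if the workers are almost always right. When the prior on labels is unknown, the minimax error for a worker's accuracy is of order $t^{-1/2}+K/(t\ln K)$. Knowing the prior only replaces $\ln K$ by $e^{\Theta(\sqrt{\ln K})}$. Even for a uniform prior, no polynomial rate is possible until $t$ is of order $K\ln K$. A one-pass algorithm without EM matches the three bounds when three given workers have precision and recall at least $0.8$ on every label.

## 1 Introduction

A crowdsourcing platform needs to know how often each worker is right, although it never sees the correct answers. For binary tasks, Bonald and Combes (2017) solved this problem with Triangular Estimation (TE), which reads the reliability of a worker from the correlations within a triplet of workers. Their conclusion asks whether minimax optimality can still be reached without expectation-maximization (EM), and by a streaming algorithm, when there are more than two labels.

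With $K$ labels, a worker is described by a $K\times K$ confusion matrix, but her accuracy is still a single number. If the correct answers were revealed, it could be estimated at rate $t^{-1/2}$ for every $K$. We determine what is lost when they are hidden. There are two contributions.

(i) We prove the lower bounds in the table below. The hard instances consist of about $K/2$ copies of the binary model, each observed a few times. The obstruction is the square root in the TE formula, which cannot be averaged over the copies without bias.

(ii) We propose Chained Triangular Estimation (CTE), which links triplets of answers from different tasks through the labels they share. It matches the first bound up to a constant factor, and the other two up to constants in the exponent.

| Prior on labels | Minimax error | Tasks needed for the rate $t^{-1/2}$ |
|---|---|---|
| unknown | $t^{-1/2}+\dfrac{K}{t\ln K}$ | $\Theta(K^2/\ln^2K)$ |
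| known, worst case ($t\ge K$) | $t^{-1/2}+\dfrac Kt\,e^{-\Theta(\sqrt{\ln K})}$ | $K^2e^{-\Theta(\sqrt{\ln K})}$ |
| uniform | $t^{-1/2}+e^{-\Theta(L)}$ | $\Theta(K\ln K)$ |

Here and throughout,
$$L=\frac{\ln K}{\ln(1+z)},\qquad z=\frac{K\ln K}{t}.$$
For example, with a uniform prior and a thousand tasks per label, the minimax error is $K^{-\Theta(1/\ln\ln K)}$. This decays more slowly than any power of $t$.

## 2 Related Work

The confusion-matrix model is due to Dawid and Skene (1979). Zhang et al. (2014) estimate the matrices by a spectral method followed by EM. Jaffe et al. (2015) use reductions to binary problems, and Ibrahim et al. (2019) use pairwise statistics under structural assumptions. Steinhardt and Liang (2016) estimate the risk of a classifier from three independent views, with a sample size polynomial in $K$ and in the inverse of the smallest class probability. We know of no earlier lower bound that grows with $K$ for estimating accuracy in this model.

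Our tools come from functional estimation. Priors with matching moments were used by Lepski et al. (1999) and Cai and Low (2011). The term $K/(t\ln K)$ is familiar from entropy estimation (Valiant and Valiant, 2011; Jiao et al., 2015; Wu and Yang, 2016), and we borrow a change of measure from Wu and Yang. Our correction for unseen labels adapts the estimators of Orlitsky et al. (2016) and Wu and Yang (2019). Kong and Valiant (2017) estimate traces of matrix powers without bias by multiplying distinct samples. Lin et al. (2026) apply polynomial methods to voting accuracy, in a setting where the correctness of each answer is observed.

Section 3 gives the model and Section 4 an explicit formula for the accuracy. Section 5 presents the lower bounds, Section 6 the algorithm, and Section 7 concludes. The two theorems are proved in full in the appendices.

## 3 Model

There are $n\ge3$ workers and $t\ge1$ independent tasks. The truth $G$ of a task has law $\pi$ on $\{1,\dots,K\}$, where $K\ge2$. Given $G=y$, the answers $X_1,\dots,X_n$ are independent, and $X_i=x$ with probability $P_i(y,x)$. Only the answers are observed. The *accuracy* of worker $i$ is
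$$a_i=\mathbb P(X_i=G).$$
The reliability of Bonald and Combes is $2a_i-1$.

Fix $p\in(\frac12,1)$. Worker $j$ is *$p$-reliable* if her precision and recall are at least $p$ on every label:
$$\mathbb P(G=y,X_j=y)\ge p\,\max\big(\mathbb P(G=y),\mathbb P(X_j=y)\big)\quad\text{for all }y.$$
We assume that workers 1, 2 and 3 are $p$-reliable. The others are arbitrary. This plays the role of the three informative workers of the binary theory, and it also removes the sign ambiguity.

We consider three minimax errors, each of the form
$$\inf_{\hat a}\ \sup\ \max_i\ \mathbb E|\hat a_i-a_i|.$$

- For $R_{\rm unknown}$, the supremum is over $\pi$ and the confusion matrices.
- For $R_{\rm known}$, the supremum is the same, but the estimator is given $\pi$.
- For $R_{\rm uniform}$, the prior is uniform, as in the binary theory.

Thus $R_{\rm uniform}\le R_{\rm known}\le R_{\rm unknown}$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $p$ and may change from line to line.

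Bonald and Combes let each worker answer with probability $\alpha$. We take $\alpha=1$, since missing answers preserve the lower bounds. For known $\alpha$, the upper bounds hold with $\alpha^3t$ in place of $t$, because each Poisson batch of CTE involves at most three workers.

## 4 Identifiability

Pairwise statistics, on which TE relies, no longer suffice. Take $K=3$ and a uniform prior, and give all workers the circulant confusion matrix with first row $(q_0,q_1,q_2)$. The law of any two answers depends only on $q_0^2+q_1^2+q_2^2$, which does not determine the accuracy $q_0$.

Triplets do suffice. We assume $i\ne3$, exchanging workers 2 and 3 otherwise. Vectors and matrices are indexed by the support of $\pi$; workers 1, 2 and 3 never answer outside it. For a complex number $\zeta$ of modulus one and a label $x$, let
$$\varphi_x=\zeta^{\mathbf 1\{X_1=x\}-\mathbf 1\{X_2=x\}}.$$
Define a row vector $\nu_x$, a matrix $S_x$ and a column vector $g_x$ by
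$$\nu_x(v)=\mathbb P(X_i=x,X_3=v),$$
$$S_x(u,v)=\mathbb E\big(\varphi_x\mathbf 1\{X_3=v\}\mid X_2=u\big),\qquad g_x(u)=\mathbb E\big(\varphi_x\mathbf 1\{X_1=x\}\mid X_2=u\big).$$
Write $\langle\cdot\rangle$ for the average over $\zeta$ on the unit circle.

**Proposition 1.** *The matrices $S_x$ are invertible, and*
$$a_i=\Big\langle\sum_x\nu_xS_x^{-1}g_x\Big\rangle.$$

*Proof.* We factorize as in spectral methods (Chang, 1996; Anandkumar et al., 2012). Fix $x$, and let
$$q_y=P_1(y,x),\qquad M(u,y)=\zeta^{-\mathbf 1\{u=x\}}\,\mathbb P(G=y\mid X_2=u).$$
Conditional independence gives
$$S_x=M\,{\rm diag}(1-q_y+\zeta q_y)\,P_3,\qquad g_x=M\,(\zeta q_y)_y,\qquad \nu_x=(\pi_yP_i(y,x))_y\,P_3 .$$
The matrices $M$ and $P_3$ are strictly diagonally dominant, and $q_y\ne\frac12$. Hence $S_x$ is invertible and
$$\nu_xS_x^{-1}g_x=\sum_y\pi_yP_i(y,x)\,\frac{\zeta q_y}{1-q_y+\zeta q_y}.$$
Expanding in powers of $\zeta$ or of $\zeta^{-1}$ shows that the fraction has average $0$ if $q_y<\frac12$ and average $1$ if $q_y>\frac12$. The second case occurs exactly when $y=x$. Summing over $x$ gives $a_i$. $\square$

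## 5 Lower bound on the minimax error

**Theorem 1.** *Let $p\in(\frac12,1)$. For all $n\ge3$, $K\ge2$ and $t\ge1$:*

(i) $\displaystyle R_{\rm unknown}\ge c\min\Big(1,\ \frac1{\sqrt t}+\frac K{t\ln K}\Big)$;

(ii) $\displaystyle R_{\rm known}\ge c\Big(\frac1{\sqrt t}+\frac Kt\,e^{-C\sqrt{\ln K}}\Big)$ *if $t\ge K$;*

(iii) $\displaystyle R_{\rm uniform}\ge c\Big(\frac1{\sqrt t}+e^{-CL}\Big)$.

*For $3\le r\le n$, the bounds remain true when workers $1,\dots,r$ are all required to be $p$-reliable, with constants depending on $p$ and $r$.*

**Outline of proof.** Let $h=\lfloor r/2\rfloor$, $v_0=4p(1-p)$ and
$$f(v)=\tfrac12\big(1-\sqrt{1-v}\big),\qquad 0\le v\le v_0 .$$
Choose $B$ disjoint pairs of labels. Pair $b$ has parameters $(\lambda_b,v_b)$, and each of its two labels has intensity $\lambda_b/2$. The unpaired labels have fixed intensities. The prior $\pi$ is the vector of intensities divided by their sum $Z$.

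On pair $b$, each of the workers $1,\dots,r$ swaps the two labels with probability $f(v_b)\le1-p$. These workers are correct on unpaired labels, so they are $p$-reliable. The remaining workers always answer 1.

Each pair is a copy of the binary model with reliability $\sqrt{1-v_b}$. The law of its answers is a polynomial in $v_b$, whereas the error rate $f(v_b)$ is not. The first lemma quantifies this, and the second turns it into a risk bound.

**Lemma 1.** *For every integer $D\ge1$, there are laws $\kappa_0,\kappa_1$ on $[0,v_0]$ with the same moments of order less than $D$, such that $|\int f\,d(\kappa_0-\kappa_1)|\ge(v_0/22)^D$.*

**Lemma 2.** *Let $\Pi_0,\Pi_1$ be laws of $(\lambda,v)$ on $[0,\Lambda]\times[0,v_0]$ with the same $\lambda$-marginal. Draw the $B$ pairs of parameters independently, all from $\Pi_0$ or all from $\Pi_1$. Suppose that $Z\ge8t$ almost surely and that, for some integer $d$,*
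$$\frac{B\Lambda^d}{d!}\le\frac14,\qquad \int\lambda^jv^l\,d(\Pi_0-\Pi_1)=0\quad\text{for }0\le j<d,\ 0\le l\le hj .$$
*Let $\Delta=|\int\lambda f(v)\,d(\Pi_0-\Pi_1)|$. Then every estimator of $a_1$ has worst-case expected error at least*
$$\frac{B\Delta/4-2\Lambda\sqrt B}{\mathbb EZ}$$
*over these instances. If $\lambda$ is deterministic, this holds even when the estimator is given $\pi$.*

For (ii) and (iii), we fix $\lambda$ and match enough moments of $v$ to fool even the most frequently observed pair. For (i), we randomize $\lambda$ as well. Then only $h$ moments of $v$ need to match, which leaves a much larger gap.

**Relation with prior work.** Theorem 1 of Bonald and Combes (2017) concerns $K=2$. Theorem 3(b) of Zhang et al. (2014) bounds the error on one row of a confusion matrix. A bound of that form also holds when the truth is revealed, so it cannot yield any dependence on $K$ for the accuracy.

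## 6 Chained triangular estimation

In this section we assume $p^3>\frac12$, which holds for $p\ge0.8$. Let
$$\varepsilon=(2p^3-1)/3,\qquad\rho=1-\varepsilon .$$

**Series expansion.** Let $\mu$ and $\mu'$ be the laws of $X_2$ and $X_3$. When the prior is unknown, set
$$A_x=I-S_x,\qquad b_x=g_x,\qquad w=\mu .$$
When it is known, let $W={\rm diag}\big(\mu_u/(2\pi_u)\big)$ and set
$$A_x=I-WS_x,\qquad b_x=Wg_x,\qquad w=\pi .$$
Inequalities and absolute values of vectors and matrices are taken entrywise.

**Lemma 3.** *In both cases $|b_x|\le\mathbf 1$ and $\mu'\le2w$. Moreover, there is a matrix $Q$, independent of $x$ and $\zeta$, with*
$$|A_x|\le Q,\qquad Q\mathbf 1\le\rho\mathbf 1,\qquad wQ\le\rho w .$$

Since $\sum_x\nu_x=\mu'$, Proposition 1 becomes
$$a_i=\sum_{k\ge0}\langle F_k\rangle,\qquad F_k=\sum_x\nu_xA_x^kb_x,\qquad|F_k|\le\rho^k. \tag{1}$$

**CTE algorithm.** Let $m=\lceil\varepsilon^{-1}\ln(2t)\rceil$. For the uniform prior, replace $m$ by $\min(m,\lfloor\varepsilon L/8\rfloor)$. Draw a Poisson variable with mean $t/2$. If it exceeds $t$, output 0. Otherwise keep that many tasks, and perform the following steps for each $0\le k<m$. We call $k$ *small* if $k\le\frac1{10}\ln K$, and *large* otherwise.

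*Step 1.* Distribute the tasks independently and uniformly among batches $0,\dots,k+1$. Each batch has mean size $s=t/(2k+4)$. Within a batch, let $N_u$ be the number of tasks with $X_2=u$, and let $\sum_{(u)}$ denote a sum over these tasks.

*Step 2, unknown prior.* From each batch $j\le k$, form
$$\hat A^{(j)}_x(u,v)=\frac{\omega(N_u)}{N_u}\sum_{(u)}\big(\mathbf 1\{v=u\}-\varphi_x\mathbf 1\{X_3=v\}\big),\qquad \hat b^{(j)}_x(u)=\frac{\omega(N_u)}{N_u}\sum_{(u)}\varphi_x\mathbf 1\{X_1=x\},$$
with $0/0=0$. Writing $d_k=\ln K/(16(k+3))$, the weights are
$$\omega(N)=1-\frac{2(-4d_k)^N\,N!}{(2N+2)!}\quad\text{for small }k,\qquad\omega(N)=\frac N{N+4/\varepsilon}\quad\text{for large }k .$$
The oscillating weights use labels seen a few times to compensate for labels not seen at all.

*Step 2, known prior.* From each batch $j\le k$, form
$$\hat A^{(j)}_x(u,v)=\mathbf 1\{v=u\}-\frac1{2s\pi_u}\sum_{(u)}\varphi_x\mathbf 1\{X_3=v\},\qquad\hat b^{(j)}_x(u)=\frac1{2s\pi_u}\sum_{(u)}\varphi_x\mathbf 1\{X_1=x\}.$$
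Set both to zero when $s\pi_u<\vartheta_k$. Here $\vartheta_k=K^{-1/(4k+4)}$ for small $k$ and $\vartheta_k=1/\varepsilon$ for large $k$. For the uniform prior, take $\vartheta_k=0$.

*Step 3.* Let $\hat\nu_x(v)$ be the number of tasks in batch $k+1$ with $(X_i,X_3)=(x,v)$, divided by $s$. Set
$$\hat F_k=\sum_x\hat\nu_x\hat A_x^{(k)}\cdots\hat A_x^{(1)}\hat b_x^{(0)}.$$

The output $\hat a_i$ is $\sum_{k<m}\langle\hat F_k\rangle$, clipped to $[0,1]$.

**Complexity.** Given $t$ in advance, CTE reads each task once and stores only counts of triplets and pairs in each batch. This takes $O(m^2K^3)$ counters for one worker, with $m=O(\ln 2t)$. Each $\hat F_k$ is a Laurent polynomial in $\zeta$ with real coefficients and exponents between $-(k+1)$ and $k+1$. Its average is therefore computed exactly on the $(k+2)$-th roots of unity. The running time is polynomial in $K$ and $t$.

**Minimax optimality.**

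**Theorem 2.** *Let $p^3>\frac12$. For all $n\ge3$, $K\ge2$, $t\ge1$ and every worker $i$, the error $\mathbb E|\hat a_i-a_i|$ of CTE is at most:*

(i) $\displaystyle C\Big(\frac1{\sqrt t}+\frac K{t\ln K}\Big)$ *for an unknown prior;*

(ii) $\displaystyle C\Big(\frac1{\sqrt t}+\frac Kt\,e^{-c\sqrt{\ln K}}\Big)$ *for a known prior;*

(iii) $\displaystyle C\Big(\frac1{\sqrt t}+e^{-cL}\Big)$ *for the uniform prior.*

With an unknown prior, the number of tasks needed to reach a sufficiently small error $\epsilon_0$ is therefore
$$\Theta\Big(\frac{K}{\epsilon_0\ln K}+\frac1{\epsilon_0^2}\Big).$$
With a uniform prior, the inequality $L\ge t/K$ gives the rate $t^{-1/2}$ once $t\ge CK\ln K$. If instead $t\to\infty$ with $t=o(K\ln K)$, then $L=o(\ln t)$, and every estimator has worst-case error $t^{-o(1)}$.

**Outline of proof.** Most entries of the matrices $\hat A_x$ may be very inaccurate, so we analyze their product directly. For a fixed $k$, we find numbers $\delta_u\in[0,1]$ and $\sigma_u$ such that, for all $x$, $\zeta$ and complex vectors $\phi$,
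$$\begin{aligned}\mathbb E\hat A_x(u,\cdot)&=(1-\delta_u)A_x(u,\cdot),&\qquad{\rm var}\big((\hat A_x\phi)(u)\big)&\le\sigma_u^2\,(Q|\phi|^2)(u),\\ \mathbb E\hat b_x(u)&=(1-\delta_u)b_x(u),&\qquad{\rm var}\big(\hat b_x(u)\big)&\le\sigma_u^2 .\end{aligned}\tag{2}$$
Rare labels have large $\sigma_u$. The next lemma shows that they inflate the variance only in proportion to their total probability.

**Lemma 4.** *Under (2),*
$$|\mathbb E\hat F_k-F_k|\le2(k+1)\rho^k\sum_uw_u\delta_u .$$
*Suppose also that there are a set $\mathcal L$ of labels and numbers $\beta\ge0$ and $\ell,H\ge1$ such that:*

- *$\sigma_u^2\le\min\big(\beta,9/(sw_u)\big)$ for $u\notin\mathcal L$;*
- *$sw_u\le\ell$ for $u\in\mathcal L$;*
- *$1+\sigma_u^2\le H$ for all $u$.*

*Then*
$${\rm var}(\hat F_k)\le\frac{38(k+1)\rho^k}{s}\left((1+\beta)^{k+1}+\frac{(k+1)\,|\mathcal L|\,\ell^2H^{k+1}}{s}\right).$$

**Relation with prior work.** Theorem 1 of Zhang et al. (2014) asks for a number of tasks of order at least $K^5/(\epsilon_0^2\pi_{\min}^2)\ge K^7/\epsilon_0^2$, where $\pi_{\min}=\min_y\pi_y$. The bound of Steinhardt and Liang (2016) also diverges as $\pi_{\min}\to0$. These works recover whole matrices and allow less accurate workers. Theorem 2 concerns only the accuracy, and it has no dependence on $\pi_{\min}$.

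## 7 Conclusion

The question of Bonald and Combes has a two-part answer. For reliable workers, a one-pass algorithm without EM remains minimax optimal for every number of labels. The binary rate $t^{-1/2}$, however, extends only to $K$ of order $t/\ln t$ under a uniform prior, and to $K$ of order $\sqrt t\ln t$ under an unknown one.

Our lower bounds hold for all $p\in(\frac12,1)$, but we match them only for $p>2^{-1/3}$. We have not determined the constants in the exponents or the sharp dependence on $p$ and $\alpha$, and we have not tested CTE numerically.

# Appendices

## A Proof of Theorem 1

In this appendix, constants may depend on $p$ and $r$. The main statement is the case $r=3$.

**Proof of Lemma 1.** For $0\le j\le D$, give the point $jv_0/D$ mass $2^{1-D}\binom Dj$. Let $\kappa_0$ consist of the even $j$ and $\kappa_1$ of the odd $j$. Up to sign, integration against $\kappa_0-\kappa_1$ is $2^{1-D}$ times the $D$-th finite difference with step $v_0/D$. It therefore vanishes on polynomials of degree less than $D$.

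We have $f(v)=\sum_{j\ge1}{\rm Cat}_{j-1}(v/4)^j$, where ${\rm Cat}_j\ge1$ are the Catalan numbers. Hence $f^{(D)}\ge D!\,4^{-D}$ on $[0,v_0]$. By the mean value theorem for finite differences, the gap is at least
$$2^{1-D}(v_0/D)^D\,D!\,4^{-D}\ge\big(v_0/(8e)\big)^D\ge(v_0/22)^D.\qquad\square$$

**Proof of Lemma 2.** Consider the experiment in which we observe the answers to an unordered sample of $N$ tasks, where $N$ is Poisson with mean $Z$. The data from different pairs are independent, and the data from unpaired labels do not depend on the parameters. Let $\mathbb P_0,\mathbb P_1$ be the laws of the whole sample under the two priors.

*Total variation.* Code the labels of a pair by $\pm1$, and let $\theta=\sqrt{1-v}$. A task from this pair produces the answers $(x_1,\dots,x_r)$ with probability
$$2^{-r-1}\Big(\prod_j(1+\theta x_j)+\prod_j(1-\theta x_j)\Big).$$
This is even in $\theta$, so it is a polynomial in $v$ of degree at most $h$.

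Generate the tasks of the pair from $J$ candidates, where $J$ is Poisson with mean $\Lambda$, by keeping each candidate with probability $\lambda/\Lambda$. Given any value $J<d$, the probability of each outcome is a linear combination of monomials $\lambda^jv^l$ with $j<d$ and $l\le hj$. It thus has the same integral under $\Pi_0$ and $\Pi_1$. Therefore
$${\rm TV}(\mathbb P_0,\mathbb P_1)\le B\,\mathbb P(J\ge d)\le B\Lambda^d/d!\le\tfrac14 .$$

*Concentration of the accuracy.* We have $1-a_1=Y/Z$, with $Y=\sum_b\lambda_bf(v_b)\le Z$. The mean $\bar Z=\mathbb EZ$ is the same under both priors. For $\iota\in\{0,1\}$, let $\bar a_\iota=1-\mathbb E_\iota Y/\bar Z$. Then $|\bar a_0-\bar a_1|=B\Delta/\bar Z$. Since $Y$ and $Z$ each have variance at most $B\Lambda^2$,
$$\mathbb E_\iota|a_1-\bar a_\iota|\le\frac{\mathbb E_\iota|Y-\mathbb E_\iota Y|+\mathbb E_\iota|Z-\bar Z|}{\bar Z}\le\frac{2\Lambda\sqrt B}{\bar Z}.$$

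*Reduction.* Take an estimator with worst-case error $R$. When $N\ge t$, apply it to $t$ tasks drawn without replacement from the sample. Given the parameters, these tasks are i.i.d. from the model. Hence
$$\mathbb E_\iota\big(|\hat a_1-\bar a_\iota|\,\mathbf 1\{N\ge t\}\big)\le R+2\Lambda\sqrt B/\bar Z .$$
Since $Z\ge8t$, Chebyshev's inequality gives $\mathbb P_0(N<t)\le\frac14$. By the triangle inequality, the sum of the left-hand sides over $\iota=0,1$ is at least
$$|\bar a_0-\bar a_1|\big(\mathbb P_0(N\ge t)-{\rm TV}(\mathbb P_0,\mathbb P_1)\big)\ge\frac{B\Delta}{2\bar Z}.$$
Rearranging proves the lemma. $\square$

**Proof of Theorem 1.**

*The term $t^{-1/2}$.* Take the uniform prior and make all workers but the first perfect. Worker 1 answers $G$ with probability $q\in[p,1]$, and $G+1$ modulo $K$ otherwise. Estimating $a_1=q$ is then estimating a Bernoulli parameter in $[p,1]$ from $t$ samples. Thus
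$$R_{\rm uniform}\ge c/\sqrt t. \tag{3}$$
This implies (i) and (ii) when $K$ is bounded by a constant, so in those two parts we may assume that $K$ is large. In both, take $B=\lfloor(K-1)/2\rfloor$. Give one unpaired label intensity $8t$, and give the other, if there is one, intensity 0.

*Part (i).* Let
$$d=\lceil\ln(4K)\rceil,\qquad\gamma=\min\Big(\frac1{e^2d},\frac tK\Big),\qquad\Lambda=\gamma d^2 .$$
Then $\Lambda^d/d!\le(e\Lambda/d)^d\le e^{-d}\le1/(4K)$.

By the extremal property of the Chebyshev polynomial $T_d$, every real polynomial $q$ of degree at most $d$ satisfies
$$|q(0)|\le T_d\Big(\frac{d^2+1}{d^2-1}\Big)\max_{[\gamma,\Lambda]}|q|\le\Big(\frac{d+1}{d-1}\Big)^d\max_{[\gamma,\Lambda]}|q|\le9\max_{[\gamma,\Lambda]}|q| .$$
The Hahn–Banach and Riesz theorems give a signed measure $\eta=\eta_+-\eta_-$ on $[\gamma,\Lambda]$, of total variation at most 9, with $\int q\,d\eta=q(0)$ for all such $q$.

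Take $\kappa_0,\kappa_1$ from Lemma 1 with $D=h+1$. On $\{\lambda>0\}$, define
$$\Pi_\iota=\frac{\gamma}{9\lambda}\big(\eta_+\otimes\kappa_\iota+\eta_-\otimes\kappa_{1-\iota}\big).$$
This has mass at most one, and we place the remaining mass at $(0,0)$. The two laws have the same $\lambda$-marginal, with mean at most $\gamma$. Hence $\mathbb EZ\le8t+K\gamma\le9t$. Their difference is
$$\Pi_0-\Pi_1=\frac\gamma{9\lambda}\,\eta\otimes(\kappa_0-\kappa_1).$$

We check the moment condition. If $j\le1$, then $l\le h$, and the integral over $v$ vanishes. If $2\le j<d$, then $\int\lambda^{j-1}d\eta=0$.

Finally, $\int d\eta=1$ gives $\Delta\ge\frac\gamma9(v_0/22)^{h+1}$. Since $d^2=o(\sqrt B)$, Lemma 2 yields, for large $K$,
$$R_{\rm unknown}\ge\frac{\gamma\,(cB-2d^2\sqrt B)}{9t}\ge c\,\frac{K\gamma}t\ge c\min\Big(1,\frac K{t\ln K}\Big).$$

*Part (ii).* Fix $\lambda=\Lambda=e^{-\sqrt{\ln K}}$ and let $d=\lceil\sqrt{\ln K}\rceil+2$. Then $B\Lambda^d/d!\le1/6$. Since $t\ge K$, we have $Z\le9t$. Draw $v$ from the laws of Lemma 1 with $D=hd$, so that the moment condition holds and $\Delta\ge\Lambda e^{-Cd}$. For large $K$, Lemma 2 gives
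$$R_{\rm known}\ge\frac{\Lambda\,(Be^{-Cd}/4-2\sqrt B)}{9t}\ge\frac Kt\,e^{-C\sqrt{\ln K}} .$$

*Part (iii).* Take $B=\lfloor K/2\rfloor\ge K/3$ and give every label intensity $8t/K$. Then $\pi$ is uniform, $Z=8t$ and $\lambda=\Lambda=16t/K$. Let $d=\lceil64eL\rceil$. Since $1+z\le K^2$, we have $L\ge\frac12$, and so $d\le CL$. The inequality $\ln(1+z)\le z/\sqrt{1+z}$ gives
$$\frac{e\Lambda}d\le\frac{\ln(1+z)}{4z}\le\frac1{4\sqrt{1+z}} .$$
As $d\ge2L$ and $(1+z)^L=K$, it follows that $B\Lambda^d/d!\le\frac14$. Lemma 1 with $D=hd$ and Lemma 2 now give
$$R_{\rm uniform}\ge\tfrac16e^{-CL}-4/\sqrt K .$$
Since $L\ge t/K$, inequality (3) implies $1/\sqrt K\le\sqrt{L/t}\le C\sqrt L\,R_{\rm uniform}$. Hence
$$(1+C\sqrt L)\,R_{\rm uniform}\ge\tfrac16e^{-CL},$$
and $R_{\rm uniform}\ge ce^{-CL}$ after increasing $C$.

Combining each part with (3) completes the proof. $\square$

## B Proof of Theorem 2

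**Proof of Lemma 3.** Reliability gives $p\pi\le\mu\le\pi/p$ and $p\pi\le\mu'\le\pi/p$. Since $p>\frac34$, we obtain $\mu'\le2w$ in both cases, and $\frac13\le W(u,u)\le\frac23$. As $|g_x|\le\mathbf 1$, we also have $|b_x|\le\mathbf 1$.

Let $\chi$ be the indicator that $X_1,X_2,X_3$ are not all equal, and define
$$Q_0(u,v)=\mathbb E\big(\chi\,(\mathbf 1\{v=u\}+\mathbf 1\{X_3=v\})\mid X_2=u\big).$$
If $\chi=0$, then $\varphi_x=1$ and $X_3=X_2$. Hence $|I-S_x|\le Q_0$.

Let $U_v=\mathbb P(X_1=X_2=X_3=v)$. For $j=2,3$ we have $U_v\ge p^2\,\mathbb P(G=v,X_j=v)$, so $U_v\ge p^3\max(\mu_v,\mu'_v)$. Thus
$$Q_0\mathbf 1\le2(1-p^3)\mathbf 1=(1-3\varepsilon)\mathbf 1 .$$
Since $p^{-3}-2<0$, we also have
$$(\mu Q_0)(v)=\mu_v+\mu'_v-2U_v\le\mu_v+(p^{-3}-2)U_v\le(1-3\varepsilon)\mu_v .$$

For an unknown prior, take $Q=Q_0$. For a known prior, $A_x=I-W+W(I-S_x)$, so take $Q=I-W+WQ_0$. Then $Q\mathbf 1\le\mathbf 1-3\varepsilon W\mathbf 1\le\rho\mathbf 1$. Since $\pi W=\mu/2$, we get $\pi Q\le\pi-3\varepsilon\pi W\le\rho\pi$. $\square$

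From now on we analyze the algorithm as if the Poisson number of tasks were always available. By Chebyshev's inequality, this changes the expected error by at most $2/t$. For each $k$, the batches are then independent. Within a batch, the groups of tasks with different values of $X_2$ are independent. All bounds below are uniform in $\zeta$.

**Proof of Lemma 4.** Give a path of labels $(u_0,\dots,u_j)$ the weight $w_{u_0}Q(u_0,u_1)\cdots Q(u_{j-1},u_j)$. For any position $l$ and label $u$, Lemma 3 shows that the paths with $u_l=u$ have total weight
$$(wQ^l)(u)\,(Q^{j-l}\mathbf 1)(u)\le\rho^jw_u. \tag{4}$$

*Bias.* Expand $F_k$ and $\mathbb E\hat F_k$ over paths $(u_0,\dots,u_k)$. In the second expansion, each term is multiplied by $\prod_l(1-\delta_{u_l})$, which differs from 1 by at most $\sum_l\delta_{u_l}$. The bias bound follows from $\sum_x\nu_x\le2w$, $|A_x|\le Q$, $|b_x|\le\mathbf 1$ and (4).

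*Partial products.* Let $\phi_{x,0}=\hat b_x^{(0)}$ and $\phi_{x,j}=\hat A_x^{(j)}\phi_{x,j-1}$. Let $\mathcal F_j$ be generated by batches $0,\dots,j$, with $\mathcal F_{-1}$ trivial. Define vectors
$$V_0=\mathbf 1,\qquad V_j=Q\,{\rm diag}(1+\sigma_u^2)\,V_{j-1}.$$
We claim that, for all $x$ and $u$,
$$\mathbb E\,{\rm var}\big(\phi_{x,j}(u)\mid\mathcal F_{j-1}\big)\le\sigma_u^2V_j(u),\qquad\mathbb E|\phi_{x,j}(u)|^2\le(1+\sigma_u^2)V_j(u). \tag{5}$$
For $j=0$ this follows from (2). For $j\ge1$, the conditional variance is at most $\sigma_u^2(Q|\phi_{x,j-1}|^2)(u)$. The squared modulus of the conditional mean is at most $(Q|\phi_{x,j-1}|^2)(u)$, by Cauchy–Schwarz and $Q\mathbf 1\le\mathbf 1$. Taking expectations proves (5) by induction.

*Martingale decomposition.* For $j\le k$,
$$\mathbb E(\hat F_k\mid\mathcal F_j)=\sum_x\tau_{x,j}\,\phi_{x,j},\qquad\tau_{x,j}=\nu_x(\mathbb E\hat A_x)^{k-j},\qquad\sum_x|\tau_{x,j}|\le2\rho^{k-j}w .$$
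The $j$-th increment of this martingale is
$$\sum_u\sum_x\tau_{x,j}(u)\big(\phi_{x,j}(u)-\mathbb E(\phi_{x,j}(u)\mid\mathcal F_{j-1})\big).$$
Given $\mathcal F_{j-1}$, the terms for different $u$ are independent and centered. By Minkowski's inequality and (5), the term for $u$ has second moment at most $4\rho^{2(k-j)}w_u^2\sigma_u^2V_j(u)$.

The last batch gives a compound Poisson sum, so
$${\rm var}(\hat F_k\mid\mathcal F_k)=\frac1s\sum_{x,u}\nu_x(u)|\phi_{x,k}(u)|^2 .$$
Altogether,
$${\rm var}(\hat F_k)\le\frac2s\sum_uw_u(1+\sigma_u^2)V_k(u)+4\sum_{j=0}^k\rho^{2(k-j)}\sum_uw_u^2\sigma_u^2V_j(u). \tag{6}$$

*Separating the rare labels.* Expand each $V_j$ in (6) over paths. The paths that avoid $\mathcal L$ have total weight at most $\rho^j$. On them, $1+\sigma_u^2\le1+\beta$ and $w_u\sigma_u^2\le9/s$. Their contribution to (6) is at most
$$\frac{2+36(k+1)}s\,\rho^k(1+\beta)^{k+1}.$$
By (4), the paths that meet $\mathcal L$ have total weight at most $(j+1)\rho^j|\mathcal L|\ell/s$. Every label satisfies $1+\sigma_u^2\le H$ and $w_u\sigma_u^2\le9\ell H/s$. These paths therefore contribute at most
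$$\frac{2+36(k+1)}s\,\rho^k\,\frac{(k+1)|\mathcal L|\ell^2H^{k+1}}s .$$
Adding the two contributions proves the lemma. $\square$

**Proof of Theorem 2.** By (1),
$$\mathbb E|\hat a_i-a_i|\le\frac2t+\frac{\rho^m}\varepsilon+\sum_{k<m}\sup_\zeta\Big(|\mathbb E\hat F_k-F_k|+\sqrt{{\rm var}(\hat F_k)}\Big). \tag{7}$$
In parts (i) and (ii), the choice of $m$ gives $\rho^m\le1/(2t)$.

*Part (i).* Fix $k$ and $u$. The count $N=N_u$ is Poisson with mean $\lambda=sw_u$. The variable $(\hat A_x\phi)(u)$ is $\omega(N)$ times the average of $N$ independent copies of $\xi=\phi(u)-\varphi_x\phi(X_3)$, drawn conditionally on $X_2=u$. Note that $\omega(0)=0$. Conditioning on $N$ gives
$${\rm var}\big((\hat A_x\phi)(u)\big)={\rm var}(\omega(N))\,|\mathbb E\xi|^2+\mathbb E\Big(\frac{\omega(N)^2}N\Big){\rm var}(\xi).$$
Since $\xi=0$ when $\chi=0$, we have $\mathbb E|\xi|^2\le2(Q|\phi|^2)(u)$. The same computation applies to $\hat b_x(u)$, with $|\xi|\le1$. Thus (2) holds with
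$$\delta_u=1-\mathbb E\omega(N),\qquad\sigma_u^2=2\,{\rm var}(\omega(N))+2\,\mathbb E\big(\omega(N)^2/N\big),$$
provided $\delta_u\in[0,1]$, which we check below. We repeatedly use $\mathbb E\frac1{N+1}\le\frac1\lambda$.

Suppose that $k$ is large, and write $N_0=4/\varepsilon$. Then $\delta_u=\mathbb E\frac{N_0}{N+N_0}\in[0,1]$, and
$$\lambda\delta_u\le N_0\le10N_0k/\ln K .$$
The Poincaré inequality for the Poisson law gives
$${\rm var}(\omega(N))\le\lambda\,\mathbb E\big(\omega(N+1)-\omega(N)\big)^2=\mathbb E\Big(N\big(\omega(N)-\omega(N-1)\big)^2\Big)\le\mathbb E\frac N{(N+N_0)^2}.$$
The last expression also equals $\mathbb E(\omega(N)^2/N)$. Hence $\sigma_u^2\le\min(\varepsilon,4/\lambda)$, and Lemma 4 applies with $\mathcal L=\emptyset$ and $\beta=\varepsilon$.

Suppose that $k$ is small, and write $d=d_k$ and $\psi=1-\omega$. The cosine series gives
$$\delta_u=\mathbb E\psi(N)=e^{-\lambda}\sum_{j\ge0}\frac{2(-4d\lambda)^j}{(2j+2)!}=e^{-\lambda}\,\frac{\sin^2\sqrt{d\lambda}}{d\lambda}.$$
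Thus $\delta_u\in[0,1]$ and $\lambda\delta_u\le1/d=16(k+3)/\ln K$.

From $\binom{2j}j\ge4^j/(2j+1)$ we get $|\psi(j)|\le d^j/j!\le e^{2d}2^{-j}$. Therefore $\mathbb E\psi(N)^2\le e^{4d-3\lambda/4}$, and
$$\sigma_u^2\le4\,\mathbb E\frac{\mathbf 1\{N\ge1\}}N+6\,\mathbb E\psi(N)^2\le\min\Big(4,\frac8\lambda\Big)+6e^{4d-3\lambda/4}.$$
Take
$$H=11e^{4d},\qquad\ell=9e^{4d}/\varepsilon,\qquad\mathcal L=\{u:sw_u\le\ell\}.$$
Since $\lambda^2e^{-3\lambda/4}\le1$, labels outside $\mathcal L$ satisfy $\sigma_u^2\le9/\lambda\le\varepsilon$. Lemma 4 applies with $\beta=\varepsilon$. Moreover $e^{4d(k+3)}=K^{1/4}$ and $11^k\le K^{1/4}$, so $\ell^2H^{k+1}\le C\sqrt K$.

Recall that $s=t/(2k+4)$ and $\rho(1+\varepsilon)=1-\varepsilon^2$. For all $k$, we have obtained
$$|\mathbb E\hat F_k-F_k|\le C(k+1)^3\rho^k\,\frac K{t\ln K}$$
and
$$\sqrt{{\rm var}(\hat F_k)}\le C(k+1)^2(1-\varepsilon^2)^{k/2}\Big(\frac1{\sqrt t}+\frac{K^{3/4}}t\Big). \tag{8}$$
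Both bounds are summable in $k$, and $K^{3/4}\le CK/\ln K$. Substituting in (7) proves (i).

*Part (ii).* For a label with $s\pi_u<\vartheta_k$, condition (2) holds with $\delta_u=1$ and $\sigma_u=0$. For any other label, the estimates are unbiased compound Poisson sums. Thus $\delta_u=0$ and
$${\rm var}\big((\hat A_x\phi)(u)\big)=\frac{W(u,u)}{2s\pi_u}\,\mathbb E\big(|\phi(X_3)|^2\mid X_2=u\big),\qquad{\rm var}\big(\hat b_x(u)\big)\le\frac{W(u,u)}{2s\pi_u}.$$
We have $Q(u,u)\ge\frac13$. For $v\ne u$, we have $Q(u,v)=W(u,u)\,\mathbb P(X_3=v\mid X_2=u)$. Hence $\mathbb P(X_3=v\mid X_2=u)\le3Q(u,v)$ for all $v$, and (2) holds with $\sigma_u^2=1/(s\pi_u)$.

Apply Lemma 4 with $\beta=\varepsilon$. For large $k$, take $\mathcal L=\emptyset$. For small $k$, take
$$H=2/\vartheta_k,\qquad\ell=1/\varepsilon,\qquad\mathcal L=\{u:s\pi_u\le\ell\},$$
so that $H^{k+1}=2^{k+1}K^{1/4}\le2\sqrt K$. In both cases (8) holds, and
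$$|\mathbb E\hat F_k-F_k|\le C(k+1)^2\rho^k\vartheta_k\,\frac Kt .$$

For small $k$, the inequality between arithmetic and geometric means gives
$$\rho^{k/2}\vartheta_k\le C\exp\Big(-\frac{\varepsilon(k+1)}2-\frac{\ln K}{4(k+1)}\Big)\le Ce^{-c\sqrt{\ln K}}.$$
For large $k$, the same bound holds because $\rho^{k/2}\le K^{-\varepsilon/20}$. The remaining factor $(k+1)^2\rho^{k/2}$ is summable, and $K^{3/4}\le CKe^{-c\sqrt{\ln K}}$. Substituting in (7) proves (ii).

*Part (iii).* Here $\rho^m\le1/(2t)+Ce^{-cL}$, which settles the case $m=0$. Suppose that $m\ge1$. No label is discarded, so each $\hat F_k$ is unbiased. For $k<m$, the computation of part (ii) gives
$$\sigma_u^2=\frac Ks\le\frac{4mK}t\le\frac{\varepsilon z}{2\ln(1+z)}\le\frac\varepsilon2(1+z).$$
We apply Lemma 4 with $\mathcal L=\emptyset$.

If $z\le1$, we may take $\beta=\varepsilon$. The standard deviations in (7) then sum to at most $C/\sqrt t$.

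If $z>1$, we may take $\beta=z$. Since $\varepsilon\le\frac13$, we have $1\le m\le L/24$. This gives $(1+z)^m\le K^{1/24}$. In particular $2<1+z\le K^{1/24}$, so $t=K\ln K/z\ge K^{23/24}$. The standard deviations then sum to at most
$$C\sqrt{K^{1/24}/t}\le CK^{-1/4}\le C\,2^{-L/4},$$
where the last step uses $K=(1+z)^L\ge2^L$. In both cases (7) proves (iii). $\square$
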